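# Sharp limit theory for conditional kernel density estimation with current status data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditional kernel density estimator for current status data is studied on a compact interval near which the event and inspection densities are positive and Lipschitz. For every kernel $k$ of bounded variation with $|u|k(u)\to0$ and every bandwidth $h\to0$, it is uniformly consistent if and only if $nh^3/\log n\to\infty$. Finer results are proved when $|dk|$ has all moments and $h$ is at most a negative power of $n$. The exact constant of the uniform stochastic error is found, in probability, at the consistency threshold for all such kernels, and above it for kernels in the Sobolev space $H^1$ and kernels with a jump. When $nh^3\to\infty$, the estimator is asymptotically normal at rate $(nh^3)^{1/2}$ if and only if $k\in H^1$; jumps lead to sums of Chernoff variables. Finally, the exact minimax constant in supremum norm is determined over Hölder classes, of order at least one, of densities bounded away from zero. Suitable kernels attain it within any factor $1+\varepsilon$. These results correct and sharpen Theorem 1 of Yan, Qu, Li and Yuan (2018).

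**Keywords and phrases:** Conditional kernel, current status data, law of the logarithm, minimax constant, NPMLE.

**Contents:** 1. Introduction. 2. The conditional kernel method. 3. Numerical values. 4. Discussion. Appendix. References.

## 1. Introduction

With complete data, the kernel density estimator of Rosenblatt [1] and Parzen [2] is understood in great detail. Stute [3] found its exact rate of uniform convergence, and Deheuvels and Mason [4] derived such rates from a functional law of the logarithm.

Less is known when event times cannot be observed. In the current status model each subject is inspected once, and one learns only whether the event has occurred. The nonparametric maximum likelihood estimator (NPMLE) $\hat F_n$ is a step function with a cube root limit law [5], so it must be smoothed to give a density.

Yan, Qu, Li and Yuan [6] replaced each kernel term by its conditional expectation under $\hat F_n$. Conditioning of this kind also appears in [7]. Theorem 1 of [6] asserts uniform strong consistency when $\sum_n\exp(-\gamma nh^2)<\infty$ for all $\gamma>0$. Under a tightness hypothesis it also gives kernel-free limit laws at the rates $(nh)^{1/2}$ and $n^{1/3}$. We shall see that, for positive Lipschitz densities, the first assertion is false and the tightness hypothesis fails.

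By self-consistency [8], this estimator equals the smoothed NPMLE. The closest earlier result is therefore Theorem 4.3 of Groeneboom, Jongbloed and Witte [9]. It gives pointwise normality for $h=cn^{-1/7}$ and symmetric, compactly supported, twice continuously differentiable kernels. Van Es and Graafland [10] proved normality for a different kernel estimator, and Efromovich [11] developed sharp minimax theory for integrated squared error.

In other monotone models, Durot and Lopuhaä [12] compared smoothed isotonic estimators uniformly with ordinary kernel estimators. They used twice differentiable kernels, and their setting excludes interval censoring. Non-normal limits at bandwidth $n^{-1/3}$, when smoothing precedes isotonization, are given in [13, 14]. For unsmoothed Grenander-type estimators, the limit law of the uniform error is in [15] and a pointwise law of the iterated logarithm is in [16].

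Here we work with locally positive Lipschitz densities and kernels of bounded variation. We find exactly which vanishing bandwidths give uniform consistency. Under tail conditions on the kernel and for polynomially small bandwidths, we find exactly which kernels give the usual rates, and what replaces those rates for kernels with jumps. We then show that, over Hölder classes of densities bounded below, no estimator improves on the conditional kernel method in supremum norm, even by a constant factor.

Section 2 states the results, Section 3 evaluates the constants for common kernels, and Section 4 contains further discussion. The proofs are in the Appendix.

## 2. The conditional kernel method

### 2.1. Interval censoring type I

Let $X\sim F$ and $T\sim G$ be independent and nonnegative, and let $G$ have density $g$. We observe $n$ independent copies $Y_i=(T_i,\delta_i)$ of $(T,1\{X\le T\})$. At the $i$-th smallest inspection time, $\hat F_n$ is the left slope at $i$ of the greatest convex minorant of the cumulative sums of the correspondingly ordered $\delta$'s [5]. It is extended as a right-continuous step function, with any remaining mass placed beyond $\max_iT_i$.

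The estimator of the density $f$ of $X$ proposed in [6] is
$$\hat f_n(x)=\frac1{nh}\sum_{i=1}^n\mathbb E_{\hat F_n}\Big[k\Big(\frac{X-x}h\Big)\Big|Y_i\Big]=\frac1h\int k\Big(\frac{s-x}h\Big)q_n(s)\,d\hat F_n(s),$$
where, omitting terms with zero coefficient,
$$q_n(s)=\frac1n\sum_{i=1}^n\Big\{\frac{\delta_i1\{s\le T_i\}}{\hat F_n(T_i)}+\frac{(1-\delta_i)1\{s>T_i\}}{1-\hat F_n(T_i)}\Big\}.$$
The derivative of the log likelihood at $\hat F_n$ towards a point mass at $s$ is $n(q_n(s)-1)\le0$. Since $\int q_n\,d\hat F_n=1$, we have $q_n=1$ at every atom of $\hat F_n$. Hence
$$\hat f_n(x)=\frac1h\int k\Big(\frac{s-x}h\Big)d\hat F_n(s).\tag{2.1}$$
Write $f_h$ for the right side with $F$ in place of $\hat F_n$.

Fix $0<a<b$ and $0<\eta<a/2$, and put $J_0=[a-2\eta,b+2\eta]$. The following conditions will be needed.

(C1). $h=h_n\to0$.

(C2). $k$ is left-continuous, integrable and of bounded variation, $\int k=1$, and $|u|k(u)\to0$ as $|u|\to\infty$.

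(C3). On $J_0$, the densities $f$ and $g$ are Lipschitz, and $f$, $g$ and $F(1-F)$ are positive.

(C4). $h=O(n^{-\epsilon})$ for some $\epsilon>0$, and $\int|u|^p\,|dk|(u)<\infty$ for every $p>0$.

Let $\|\cdot\|$ be the supremum norm on $[a,b]$, and set
$$\ell=(\log n/n)^{1/3},\qquad \sigma^2=F(1-F)/g.$$
We write $k\in H^1$ if $k$ is absolutely continuous with $k'\in L_2$, and put $\|k'\|_2=\infty$ otherwise. The jumps of $k$, if any, have sizes $\alpha_j$ and locations $u_j$. Finally, let
$$\mathcal K(x)=\Big\{\xi:\mathbb R\to\mathbb R\ :\ \xi(u)+f(x)u\text{ is nondecreasing},\ \|\xi\|_2^2\le\tfrac23\sigma^2(x)\Big\}.$$

**Theorem 1.** *Assume (C1)–(C3).*

*(i). The following are equivalent:*

- *$\|\hat f_n-f\|\to0$ almost surely;*
- *$\|\hat f_n-f\|\to0$ in probability;*
- *$nh^3/\log n\to\infty$.*

*The third statement still implies the first if (C3) is weakened to: $f$ is continuous and $g$ is bounded away from zero on $J_0$.*

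*(ii). The following limits hold in probability.*

*(a). If $h/\ell\to\infty$ and (C4) holds,*
$$\Big(\frac{nh^3}{2\log(1/h)}\Big)^{1/2}\|\hat f_n-f_h\|\to\|k'\|_2\,\|\sigma\|\in(0,\infty].$$

*(b). If $h/\ell\to\infty$ and (C4) holds,*
$$\frac h\ell\,\|\hat f_n-f_h\|\to\big\|(2f\sigma^2)^{1/3}\big\|\Big(\sum_j|\alpha_j|^{3/2}\Big)^{2/3}.$$

*(c). If $h/\ell\to c\in(0,\infty)$,*
$$\|\hat f_n-f\|\to\Theta_c:=\frac1c\sup_{x\in[a,b]}\ \sup_{\xi\in\mathcal K(x)}\Big|\int\xi(cu)\,dk(u)\Big|\in(0,\infty).$$

*(d). If $h/\ell\to0$, then $\|\hat f_n-f\|\to\infty$.*

**Remark 1.** (1) The bandwidth $h=n^{-2/5}$ satisfies the conditions of [6, Theorem 1(i)], yet by (d) the uniform error diverges. Lemma 5 below gives $n^{1/3}\|\hat F_n-F\|\to\infty$ in probability. So the tightness condition (C7) of [6] cannot hold under our (C3).

(2) Suppose $k'$ is Lipschitz. For large $c$, the Cauchy–Schwarz maximizer in (c) satisfies the monotonicity constraint, so $\Theta_c=\|k'\|_2\|\sigma\|\{2/(3c^3)\}^{1/2}$, as (a) suggests. This formula fails for small $c$, because $\mathcal K(x)$ is uniformly bounded and so $\Theta_c=O(1/c)$.

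### 2.2. Limit distributions

Let $\mathbb B$ be two-sided standard Brownian motion. Let $Z,Z_1,Z_2,\dots$ be independent copies of $\arg\min_s\{\mathbb B(s)+s^2\}$, and put $A=(4f\sigma^2)^{1/3}$. Let $V$ be the right derivative of the greatest convex minorant of $\mathbb B(s)+s^2/2$. For a fixed $x\in[a,b]$ define
$$U(\lambda)=\frac1\lambda\int k(s/\lambda)\,dV(s),\qquad\lambda_n=\big\{nh^3f^2(x)/\sigma^2(x)\big\}^{1/3}.$$

**Theorem 2.** *Assume (C1)–(C4).*

*(i). On a suitable probability space there are variables $U_n$, distributed as $U(\lambda_n)$, such that*
$$\hat f_n(x)-f_h(x)=f(x)(U_n-1)+O_p\big(n^{-1/3}+h^{-1}(\log n/n)^{1/2}\big).$$

*(ii). (a). If $nh^3\to\infty$ and $k\in H^1$,*
$$(nh^3)^{1/2}\big(\hat f_n(x)-f_h(x)\big)\xrightarrow{D}N\big(0,\sigma^2(x)\|k'\|_2^2\big).$$

*(b). If $nh^3\to\infty$ and $k\notin H^1$, then for every $K>0$,*
$$\sup_{y\in\mathbb R}P\big(|(nh^3)^{1/2}\hat f_n(x)-y|\le K\big)\to0.$$

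*(c). If $nh^3\to\infty$,*
$$n^{1/3}h\big(\hat f_n(x)-f_h(x)\big)\xrightarrow{D}A(x)\sum_j\alpha_jZ_j.$$

*(d). If $\lambda_n\to\lambda\in(0,\infty)$, then $\hat f_n(x)\xrightarrow{D}f(x)U(\lambda)$, and this limit is nondegenerate.*

*(e). If $nh^3\to0$, then $\hat f_n(x)\to0$ in probability.*

**Remark 2.** (1) Part (i) needs no smoothness of $k$. Its remainder is $o_p((nh^3)^{-1/2})$ when $nh^9\to0$.

(2) Part (d) treats the case $h\asymp n^{-1/3}$, which was left aside in [6, Remark 2(1)]. The estimator is inconsistent there. For $k\in H^1$ and $n^{-1/3}\ll h=O(\ell)$, it is consistent and asymptotically normal at each point, but not uniformly consistent.

### 2.3. Minimax optimality

Let $\beta\ge1$ and $p=\lceil\beta\rceil-1$. Write $[\phi]_\beta=\sup_{s\ne t}|\phi^{(p)}(s)-\phi^{(p)}(t)|/|s-t|^{\beta-p}$, and define
$$\kappa=\sup\{\xi'(0):\ \xi\in C^{p+1}(\mathbb R),\ \|\xi\|_2\le1,\ [\xi']_\beta\le1\}\in(0,\infty).$$
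Fix $L>0$ and $0<\gamma<1/(2|J_0|)$. Let $\mathcal F$ consist of the distribution functions that have on $J_0$ a density $f\ge\gamma$ with $[f]_\beta\le L$. With $g_*=\min_{[a,b]}g$, put
$$h_*=\Big(\frac{\log n}{2(2\beta+3)L^2g_*\,n}\Big)^{1/(2\beta+3)},\qquad\psi_n=\kappa Lh_*^\beta.$$

**Theorem 3.** *Let $g$ be positive and Lipschitz on $J_0$, and let $0<\varepsilon<1$.*

*(i). With the infimum taken over all estimators, including those that use $g$,*
$$\inf_{\tilde f}\sup_{F\in\mathcal F}P_F\big(\|\tilde f-f\|>(1-\varepsilon)\psi_n\big)\to1.$$

*(ii). There is a compactly supported, possibly signed, kernel $k\in H^1$, depending only on $\beta$ and $\varepsilon$, such that for $h=h_*$,*
$$\sup_{F\in\mathcal F}P_F\big(\|\hat f_n-f\|>(1+\varepsilon)\psi_n\big)\to0.$$

## 3. Numerical values

Let $X$ and $T$ be uniform on $[0,1]$, with $1/2\in[a,b]\subset(0,1)$. For $h/\ell\to\infty$ and under (C4), Theorem 1 gives $\|\hat f_n-f_h\|\sim\text{constant}\times\text{scale}$ as follows. The entries are calculated from the theorem, not simulated.

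| Kernel | $\int k'^2$ | Scale | Constant |
|---|---|---|---|
| Gaussian | $1/(4\sqrt\pi)$ | $\{2\log(1/h)/(nh^3)\}^{1/2}$ | 0.188 |
| Epanechnikov | $3/2$ | same | 0.612 |
| Triangular | $2$ | same | 0.707 |
| Uniform on $(-1,1]$ | $\infty$ | $\ell/h$ | 0.630 |

At $h=n^{-1/7}$, the first three errors have order $n^{-2/7}(\log n)^{1/2}$ and the last has order $n^{-4/21}(\log n)^{1/3}$. Unlike the complete data case, the uniform kernel loses a power of $n$.

## 4. Discussion

Theorem 2(ii)(a) extends the normal limit of [9] to all bandwidths with $nh^3\to\infty$ and all kernels in $H^1$, subject to (C4). Parts (b), (d) and (e) show that neither requirement can be relaxed. To our knowledge, Theorems 1 and 3 and the non-normal limits in Theorem 2 are new.

Several ideas in the proofs are borrowed. Comparing isotonic estimators with Brownian motion plus a parabola follows [17, 18], and the use of Strassen's set follows [4, 16]. Linearization through the gap between the cumulative sums and their minorant is in the spirit of [9, 12]. The proof of Theorem 3 adapts the optimal recovery scheme of [19, 20, 21].

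Some questions remain. The exact constants are obtained in probability, not almost surely. For continuous kernels outside $H^1$, Theorem 1(ii)(a) and (b) place the uniform error strictly between two orders without identifying it. The bandwidth in Theorem 3 depends on $\beta$, $L$ and $g_*$. The other incomplete data models of [6] are not treated here.

## Appendix

We first trap $\hat F_n-F$ between two Gaussian slope processes (Lemmas 1–3). This gives a functional law of the logarithm (Lemmas 4–5) and limit laws for linear functionals with square integrable weights (Lemma 6). The theorems then follow.

Throughout, $n$ is large and $C,c_0$ denote positive constants that may change. Put
$$r=\ell^{3/2}=(\log n/n)^{1/2},\qquad J=[a-\eta,b+\eta),\qquad e_n=(\hat F_n-F)1_J.$$
By (2.1) and integration by parts, uniformly in $x\in[a,b]$,
$$\hat f_n(x)-f_h(x)=-\frac1h\int e_n(x+hu)\,dk(u)+O\Big(h^{-1}\sup_{|u|\ge\eta/h}|k(u)|\Big).\tag{A.1}$$
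The remainder is $o(1)$ under (C1)–(C2), and smaller than every power of $1/n$ under (C4). If $f$ is continuous on $J_0$, the same tail bound gives $\|f_h-f\|\to0$.

**Lemma 1.** *If $f$ is bounded and $g$ is bounded away from zero on $J_0$, then $\sup|e_n|\le C_0\ell$ with probability $1-O(n^{-2})$, for some constant $C_0$.*

*Proof.* Let $N(I)$ count the $T_i$ in an interval $I$. Use Hoeffding's inequality given the $T_i$, and binomial tail bounds on cells of length about $\ell/3$. With probability $1-O(n^{-2})$,
$$\Big|\sum_{T_i\in I}(\delta_i-F(T_i))\Big|\le\sqrt{2N(I)\log n}\ \text{ for all }I,\qquad N(I)\ge c_0n|I|\ \text{ if }I\subset J_0,\ |I|\ge\ell.\tag{A.2}$$
By the max–min formula for isotonic regression, $\hat F_n(t)$ is at most the largest average of the $\delta_i$ over intervals $[u,t+\ell]$ with $u\le t$. By (A.2) this is at most $F(t+\ell)+C\ell$. The lower bound is symmetric. □

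From now on assume (C3). Let $t_0=a-2\eta$, let $G_n$ be the empirical distribution of the $T_i$, and put
$$M_n(t)=n^{-1}\sum_i(\delta_i-F(T_i))1\{t_0<T_i\le t\}.$$

The theorem of Komlós, Major and Tusnády [22] couples the empirical distribution function $Q_n$ of a sample from $Q$ with a Brownian bridge $B$ so that $\sup|Q_n-Q-n^{-1/2}B\circ Q|\le C\log n/n$ with probability $1-O(n^{-2})$. Apply it to the variables $(2\delta_i-1)T_i$. The summands of $M_n(t)$ are centered functions of these variables, with variation bounded uniformly in $t$. Integration by parts therefore approximates $n^{1/2}M_n$ by a centered Gaussian process with the same covariance, $\int_{t_0}^{s\wedge t}g^2\sigma^2$.

So there is a two-sided Brownian motion $W$, with $W(t_0)=0$, such that with probability $1-O(n^{-2})$,
$$\sup_{t\in J_0}\Big|M_n(t)-n^{-1/2}\int_{t_0}^tg\sigma\,dW\Big|\le C\ell^3.\tag{A.3}$$
Put $w_t(u)=\{W(t+\ell u)-W(t)\}/(\ell\log n)^{1/2}$. Gaussian maximal inequalities, Bernstein's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give, with probability $1-O(n^{-2})$,
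$$\begin{gathered}|w_t(u)|\le C(1+|u|)\quad(t\in J_0,\ u\in\mathbb R),\qquad\sup_{J_0}|W|\le C\sqrt{\log n},\\ |(G_n-G)(I)|\le C\ell^2\quad(I\subset J_0,\ |I|\le\ell),\qquad\sup|G_n-G|\le Cr.\end{gathered}\tag{A.4}$$
Let $\Omega_n$ be the event on which (A.2)–(A.4) hold.

For a continuous $\Gamma$ with $\Gamma(s)/|s|\to\infty$ as $|s|\to\infty$, let $\check\Gamma$ be its greatest convex minorant and $\partial\Gamma$ the right derivative of $\check\Gamma$.

**Lemma 2.** *(1) $\partial\Gamma(s)=\inf_{v>s}\sup_{u\le s}\{\Gamma(v)-\Gamma(u)\}/(v-u)$.*

*(2) Suppose that $\Gamma(0)=0$, $\Lambda\ge1$, $c_1,c_2>0$, and*
$$c_1s^2-c_2\Lambda(1+|s|)\le\Gamma(s)\le c_2\{s^2+\Lambda(1+|s|)\}.$$
*Then $\min\Gamma\ge-C\Lambda^2$ and $|\partial\Gamma(s)|\le C(\Lambda+|s|)$. At $s=0$, the points $u,v$ in (1) may be restricted to $[-\rho,\rho]$ for any $\rho\ge C\Lambda$. Here $C$ depends only on $c_1,c_2$.*

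*(3) Let $\Gamma_n\to\Gamma$ locally uniformly, all satisfying (2) with the same constants. If $s_n\to s$ and $\partial\Gamma$ is continuous at $s$, then $\partial\Gamma_n(s_n)\to\partial\Gamma(s)$.*

*(4) If $\Gamma(s)=w(s)+\theta s^2/2$ with $\theta>0$ and $w'\in L_2$, then $\xi(s)=\partial\Gamma(s)-\theta s$ satisfies $\|\xi\|_2\le\|w'\|_2$.*

*Proof.* (1) The supporting line of slope $\partial\Gamma(s)$ touches $\Gamma$ at some $u_0\le s$, which gives "$\le$". For $z>\partial\Gamma(s)$, a minimizer $v_0$ of $\Gamma(v)-zv$ exceeds $s$, which gives "$\ge$".

(2) The bound on $\min\Gamma$ is immediate. For $\rho\ge\Lambda$ we have $|\check\Gamma|\le C\rho^2$ on $[-2\rho,2\rho]$, so convexity bounds the slope. At $s=0$, the points $u_0,v_0$ satisfy $\Gamma(v)\le zv$ for some $|z|\le C\Lambda$, and hence $|v|\le C\Lambda$.

(3) The growth bounds make the convex conjugates converge locally uniformly. By the slope bound, so do the biconjugates $\check\Gamma_n$. Derivatives of convergent convex functions converge as stated.

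(4) Put $D=\Gamma-\check\Gamma\ge0$, so that $w'=\xi+D'$ almost everywhere. On $\{D=0\}$ we have $D'=0$ almost everywhere. Each component of $\{D>0\}$ is a bounded interval on which $\xi'=-\theta$. There $\int\xi D'=\theta\int D\ge0$, so $\int w'^2\ge\int\xi^2$. □

For $t\in J$ define
$$\Gamma_t(s)=\sigma(t)n^{-1/2}\{W(t+s)-W(t)\}+f(t)s^2/2,\qquad V_t=\partial\Gamma_t.$$
For each $s$, the variable $V_t(s)-f(t)s$ has the law of $n^{-1/3}A(t)Z$, by Brownian scaling and [17]. In particular it has mean zero.

Lemma 2(2) applies at two scales. On $\Omega_n$, the function $\ell^{-2}\Gamma_t(\ell u)=\sigma(t)w_t(u)+f(t)u^2/2$ satisfies it with a constant $\Lambda$. The function $n^{2/3}\Gamma_t(n^{-1/3}v)$ satisfies it with
$$\Lambda_t=1+\sup_v\frac{n^{1/6}|W(t+n^{-1/3}v)-W(t)|}{1+|v|}.$$
The law of $\Lambda_t$ is free of $n$ and $t$ and has all moments. Consequently, if $\Phi(0)=0$ and $f(t)+\Phi''$ lies between two positive constants, the restricted form of Lemma 2(1) gives
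$$|\partial(\Gamma_t+\Phi)(0)-V_t(0)-\Phi'(0)|\le Cn^{-1/3}\Lambda_t\sup|\Phi''|.\tag{A.5}$$

Let $D_n(t)=n^{-1}\sum_{T_i\le t}(\delta_i-\hat F_n(T_i))$. This is the gap between the cumulative sums and their minorant, divided by $n$.

**Lemma 3.** *There is a constant $R$ such that on $\Omega_n$, for all $t\in J$,*
$$V_t(-r)-Cr\le e_n(t)\le V_t(r)+Cr,\tag{A.6}$$
$$0\le D_n(t)\le-g(t)\min\Gamma_t+C\ell^3,\tag{A.7}$$
$$e_n(t)^2\le C\ell^2\Big(\sup_{|u|\le R}|w_t(u)|+\ell\Big).\tag{A.8}$$
*Moreover,*
$$\mathbb E\,1_{\Omega_n}|e_n(t)-V_t(0)|\le Cr.\tag{A.9}$$

*Proof.* Put $S_y(t)=n^{-1}\sum_{T_i\le t}(\delta_i-y)$, and let $y=F(t)+z$ with $|z|\le C_0\ell$.

We first localize. For a large constant $R$ and $|s|\ge R\ell$, we claim that $\Gamma_t(s)-zs>0$ and $S_y(t+s)>S_y(t)$. The first inequality follows from (A.4). For the second, take $s\ge R\ell$ and $N=N((t,t+s])\ge c_0Rn\ell$. Since $f$ is bounded below on $J_0$, we have $F(T_i)-y\ge2\ell$ for all but $Cn\ell$ of these $N$ points. For the others, $F(T_i)-y\ge-C_0\ell$. By (A.2),
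$$n\{S_y(t+s)-S_y(t)\}\ge2\ell N-Cn\ell^2-\sqrt{2N\log n},$$
which is positive for large $R$. Negative $s$ is symmetric. We also take $R\ge\max(1,C_0/\min_{J_0}f)$.

For $|s|\le R\ell$, write
$$S_y(t+s)-S_y(t)=M_n(t+s)-M_n(t)+\int_t^{t+s}(F-y)\,dG_n.$$
Use (A.3), freeze the Lipschitz function $g\sigma$ at $t$, replace $G_n$ by $G$, and expand $F$ and $g$ at $t$. By (A.4) and integration by parts, each step costs $O(\ell^3)$. Thus, uniformly,
$$S_y(t+s)-S_y(t)=g(t)\{\Gamma_t(s)-zs\}+O(\ell^3).\tag{A.10}$$

Now take $z=e_n(t)$, so that $y=\hat F_n(t)$. The segment of the minorant with slope $y$ touches the cumulative sums on both sides of $t$. Hence $\inf_{s\le t}S_y(s)=\inf_{s\ge t}S_y(s)$. Let $m_-$ and $m_+$ be the minima of $\Gamma_t(s)-zs$ over $s\le0$ and $s\ge0$. Localization and (A.10) give $|m_--m_+|\le C\ell^3$.

If $z>V_t(r)$, then $\check\Gamma_t(s)-zs$ decreases on $(-\infty,r]$. Therefore
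$$m_-\ge\check\Gamma_t(0)\ge\check\Gamma_t(r)-zr+r(z-V_t(r))\ge\min(m_-,m_+)+r(z-V_t(r)).$$
Since $\ell^3=r^2$, this proves the upper bound in (A.6). The lower bound is symmetric. Then (A.9) follows from monotonicity of $V_t$ and $\mathbb E\{V_t(r)-V_t(-r)\}=2f(t)r$.

Let $\bar w$ be the supremum in (A.8). If $z>0$, then $m_-\ge-C\ell^2\bar w$, while the choice $s=z/f(t)$ gives $m_+\le C\ell^2\bar w-z^2/(2f(t))$. This and the symmetric case prove (A.8).

Finally, subtracting a linear function does not change the gap to the convex minorant. So $0\le D_n(t)\le S_y(t)-\inf S_y$ for every $y$. Taking $z=0$ gives (A.7). □

The next lemma is a joint version of a classical law for Brownian increments; compare [4, 23].

**Lemma 4.** *Fix $m$ and $R$. Let $b_n\to0$ and $d_{n,j}\to0$, with $|d_{n,i}-d_{n,j}|/b_n\to\infty$ for $i\ne j$. For every nondegenerate compact interval $I$, the set*
$$\Big\{\Big(\frac{W(x+d_{n,j}+b_n\,\cdot)-W(x+d_{n,j})}{\sqrt{2b_n\log(1/b_n)}}\Big)_{j\le m}:x\in I\Big\}$$
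*converges in probability, in the Hausdorff metric of $C[-R,R]^m$, to $\mathcal S=\{w:w(0)=0,\ \sum_j\|w_j'\|_2^2\le1\}$.*

*Proof.* For fixed $x$, the vector is an $m$-dimensional Brownian motion divided by $\sqrt{2\log(1/b_n)}$. By Schilder's theorem [24], it obeys a large deviation principle with speed $\log(1/b_n)$ and good rate function $\sum_j\|w_j'\|_2^2$. Fix $\varepsilon>0$. For some $\varepsilon'>0$, the vector is at distance at least $\varepsilon$ from $\mathcal S$ with probability at most $b_n^{1+\varepsilon'}$. It is within $\varepsilon$ of a given element of $\mathcal S$ with probability at least $b_n^{1-\varepsilon'}$.

For one inclusion, take a union bound over a grid of mesh $\theta b_n$. By Lévy's modulus of continuity, moving $x$ to the grid costs $O(\sqrt\theta)$ with probability tending to one, and $\theta$ is arbitrary.

For the other, a greedy choice gives $c_0/b_n$ points $x\in I$ whose windows are all disjoint. The corresponding vectors are independent, and $(1-b_n^{1-\varepsilon'})^{c_0/b_n}\to0$. Compactness of $\mathcal S$ finishes the proof. □

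Let $\mathcal K_m(x)$ consist of the $(\xi_1,\dots,\xi_m)$ such that each $\xi_j(u)+f(x)u$ is nondecreasing and $\sum_j\|\xi_j\|_2^2\le\frac23\sigma^2(x)$. Thus $\mathcal K_1(x)=\mathcal K(x)$.

**Lemma 5.** *Let $\ell'\sim\ell$, and let $d_{n,j}$ be as in Lemma 4 with $b_n=\ell$. Put $\xi_{n,x,j}(u)=e_n(x+d_{n,j}+\ell'u)/\ell'$. There are events $E_n\subset\Omega_n$ with $P(E_n)\to1$ such that the following holds for any choice of outcomes in $E_n$, $n\ge1$.*

*(1) If $x_n\to x$ in $[a,b]$, every subsequence of $(\xi_{n,x_n,j})_j$ has a further subsequence converging boundedly and pointwise to an element of $\mathcal K_m(x)$.*

*(2) Every continuous element of $\mathcal K_m(x)$ is the locally uniform limit of $(\xi_{n,x_n,j})_j$ for some $x_n\to x$ in $[a,b]$.*

*Proof.* Note that $2\log(1/\ell)\sim\frac23\log n$. Apply Lemma 4 with $R=q$ and accuracy $1/q$ to each of $q$ equal parts of $[a,b]$. Letting $q\to\infty$ slowly with $n$ defines $E_n$.

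In (1), pass to a subsequence along which $w_{x_n+d_{n,j}}\to w_j$ locally uniformly, where $\sum_j\|w_j'\|_2^2\le2/3$. By (A.6) and Lemma 2(3), outside a countable set of $u$,
$$\xi_{n,x_n,j}(u)\to\partial\{\sigma(x)w_j(s)+f(x)s^2/2\}(u)-f(x)u.$$
Since $\hat F_n$ is monotone and $|e_n|\le C_0\ell$, Helly's theorem gives bounded convergence at every $u$ along a further subsequence. The limit lies in $\mathcal K_m(x)$ by Lemma 2(4).

In (2), choose $x_n$ so that the limits are $w_j(u)=\sigma(x)^{-1}\int_0^u\xi_j$. Then $\sigma(x)w_j(s)+f(x)s^2/2$ is convex, so the displayed limit is $\xi_j$. Monotonicity and continuity make the convergence locally uniform. □

We record two facts about the limit sets. First, if $\xi(u)+f(x)u$ is nondecreasing, then
$$|\xi(v)|^3\le3f(x)\int_{|u-v|\le|\xi(v)|/f(x)}\xi^2(u)\,du.\tag{A.11}$$
At $v=0$ equality holds for the ramp $(z-f(x)u)_+1\{u\ge0\}$ and its reflection through the origin. In particular, elements of $\mathcal K_m(x)$ are uniformly bounded and vanish at infinity.

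Second, the supremum of $\sum_j\int\xi_j\,d\mu_j$ over $\mathcal K_m(x)$, for finite signed measures $\mu_j$, is unchanged if only continuous elements are allowed. To see this, replace $\xi_j$ by $\operatorname{sign}(\xi_j)(|\xi_j|-\varepsilon)_+$. This preserves the monotonicity constraint, makes the support compact, and strictly reduces a nonzero norm. Then interpolate linearly on increasing grids that become dense and eventually contain each discontinuity. The interpolants converge boundedly, pointwise and in $L_2$.

For $\phi\in L_1\cap L_2$ define
$$\Xi_n(x;\phi)=(nh)^{1/2}\int e_n(x+hu)\phi(u)\,du.$$

**Lemma 6.** *Let $h=O(n^{-\epsilon})$. If $nh^3\to\infty$, then $\Xi_n(x;\phi)\xrightarrow{D}N(0,\sigma^2(x)\|\phi\|_2^2)$. If $h/\ell\to\infty$, then for every nondegenerate compact interval $I\subset[a,b]$,*
$$\sup_{x\in I}|\Xi_n(x;\phi)|\big/\sqrt{2\log(1/h)}\to\|\phi\|_2\max_I\sigma\quad\text{in probability}.$$

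*Proof.* First let $\phi\in C_c^\infty$, and put $\varphi(t)=\phi((t-x)/h)/g(t)$. Since $dD_n=dM_n-e_n\,dG_n$ on $J$,
$$\int e_n\varphi\,dG=\int\varphi\,dM_n+\int D_n\varphi'\,dt-\int e_n\varphi\,d(G_n-G).$$
Work on $\Omega_n$. The function $\varphi$ has variation $O(1)$, and $e_n\varphi$ has variation $O(h+\ell)$. So the last term is $O((h+\ell)r)$. In the first term use (A.3), and replace $\sigma(t)$ by $\sigma(x)$ using $\sup_{J_0}|W|\le C\sqrt{\log n}$. Multiplying by $(n/h)^{1/2}$ gives, uniformly in $x$,
$$\Xi_n(x;\phi)=\frac{\sigma(x)}{\sqrt h}\int\phi\Big(\frac{t-x}h\Big)dW(t)+\sqrt{\frac nh}\int D_n\varphi'\,dt+o(1).$$

By (A.7) and Lemma 2(2), we have $\mathbb E\,1_{\Omega_n}D_n(t)\le Cn^{-2/3}$, and $\sup_JD_n\le C\ell^2$ on $\Omega_n$. The second term is therefore $O_p((nh^3)^{-1/6})$ at fixed $x$, and $O((\ell\log n/h)^{1/2})$ uniformly. The first term is exactly normal. After integration by parts, its supremum is given by Lemma 4 with $b_n=h$, applied to $I$ and to small intervals around a maximizer of $\sigma$. This proves the lemma for smooth $\phi$.

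For general $\phi$ we need a concentration bound. Let $\phi\ge0$. By (A.6), on $\Omega_n$,
$$\Xi_n(x;\phi)\le\Xi^++C\sqrt{h\log n}\,\|\phi\|_1,\qquad\Xi^+=\sqrt{\frac nh}\int_J\phi\Big(\frac{t-x}h\Big)\{V_t(r)-f(t)r\}\,dt,$$
and $\mathbb E\,\Xi^+=0$. Replace $W$ by $W+\Psi$. By Lemma 2(1), $V_t(r)$ changes by at most $\sigma(t)n^{-1/2}\mathcal M\Psi'(t+r)$, where $\mathcal M$ is the uncentered Hardy–Littlewood maximal operator. Since $\mathcal M$ is bounded on $L_2$, the change in $\Xi^+$ is at most $C\|\phi\|_2\|\Psi'\|_2$.

A measurable functional of $W$ that changes by at most $\|\Psi'\|_2$ under every such shift deviates from its mean by more than $z$ with probability at most $2e^{-c_0z^2}$ [25, Section 4.5]. Argue in the same way with $V_t(-r)$, and split a general $\phi$ into positive and negative parts. This yields
$$P\Big(\Omega_n\cap\big\{|\Xi_n(x;\phi)|>C\sqrt{h\log n}\,\|\phi\|_1+Cz\|\phi\|_2\big\}\Big)\le8e^{-z^2}.\tag{A.12}$$

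Since $e_n$ has variation at most 4, Cauchy–Schwarz gives $|\Xi_n(x;\phi)-\Xi_n(x';\phi)|\le C(n|x-x'|)^{1/2}\|\phi\|_2$. A union bound over a grid of mesh $1/n$ now shows that, with probability tending to one,
$$\|\Xi_n(\cdot;\phi)\|\le C\sqrt{\log n}\,\|\phi\|_2+o(1).$$
Apply this bound and (A.12) to the difference between $\phi$ and an $L_2$-approximation from $C_c^\infty$. Since $h\log n\to0$ and $\log(1/h)\ge c_0\log n$, the lemma follows. □

**Proof of Theorem 1.** We prove (ii) first.

(a) If $k\in H^1$, combine (A.1) with Lemma 6 for $\phi=k'$.

Otherwise, let $\chi\in C_c^\infty$ be a probability density and put $\phi=\chi*dk\in L_1\cap L_2$. By (A.1), $-\Xi_n(x;\phi)$ is, up to $o(1)$, the average of $(nh^3)^{1/2}(\hat f_n-f_h)(x+hv)$ with respect to $\chi(v)\,dv$. So for every compact interval $I\subset(a,b)$ and $\varepsilon>0$, the left side of (a) exceeds $\|\chi*dk\|_2\max_I\sigma-\varepsilon$ with probability tending to one. The norms $\|\chi*dk\|_2$ are unbounded in $\chi$, since otherwise weak compactness would give $dk$ a density in $L_2$.

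(b) By (A.1), we must study $\int\ell^{-1}e_n(x+hu)\,dk(u)$. Let $\nu$ be the atomless part of $|dk|$. We first show that
$$\sup_{x\in[a,b]}\int\ell^{-1}|e_n(x+hu)|\,\nu(du)\to0\quad\text{in probability}.\tag{A.13}$$

Fix $\varepsilon>0$. Let $I_j=[j\ell,(j+1)\ell)$, and let $B_j$ indicate that $\sup_{t\in I_j,|u|\le R}|w_t(u)|>\varepsilon^2$. Then $\mathbb EB_j\le Cn^{-c_0}$ for some $c_0=c_0(\varepsilon)>0$. The $B_j$ are independent within residue classes modulo a fixed integer $q$. Put $\nu_j=\nu([(j-1)\ell/h,(j+1)\ell/h])$, so that $\sum_j\nu_j\le C$ and $\max_j\nu_j\to0$. By (A.8), on $\Omega_n$ and for $x\in I_i$, the integral in (A.13) is at most $C\varepsilon+C\sum_jB_j\nu_{j-i}$.

Take $\theta=(q/\varepsilon)\log n$. For the sum over one residue class,
$$\mathbb E\exp\Big(\theta\sum B_j\nu_{j-i}\Big)\le\exp\big(Cn^{-c_0}\theta e^{\theta\max_j\nu_j}\big)\le2.$$
So this sum exceeds $\varepsilon/q$ with probability at most $2/n$. There are $O(1/\ell)$ values of $i$, and (A.13) follows.

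Since $|e_n|\le C_0\ell$ and $\sum|\alpha_j|<\infty$, it remains to treat the first $m$ jumps. Apply Lemma 5 with $d_{n,j}=hu_j$. It shows that $\sup_x|\sum_{j\le m}\alpha_je_n(x+hu_j)|/\ell$ converges in probability to
$$\sup_x\sup_{\xi\in\mathcal K_m(x)}\Big|\sum_{j\le m}\alpha_j\xi_j(0)\Big|.$$
By (A.11) and its equality case, the possible values $z_j=\xi_j(0)$ are exactly those with $\sum_j|z_j|^3\le2f(x)\sigma^2(x)$. Hölder's inequality and its equality case give the constant.

(c) Use Lemma 5 with $m=1$, $d_{n,1}=0$ and $\ell'=h/c$. By (A.1),
$$\hat f_n(x)-f(x)=-c^{-1}\int\xi_{n,x,1}(cu)\,dk(u)+o(1).$$
Lemma 5(1) and dominated convergence give the upper bound $\Theta_c$. Lemma 5(2) gives the lower bound, because continuous elements suffice. By (A.11), $\Theta_c$ is finite. It is positive because $dk\ne0$ and $\mathcal K(x)$ contains a small multiple of every function in $C_c^\infty$.

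(d) Fix $x\in(a,b)$. For a small fixed $z>0$ and any small $\theta>0$, let $\xi$ rise linearly from $0$ to $z$ on $[0,\theta]$, return to zero with slope $-f(x)$, and vanish elsewhere. Then $\xi\in\mathcal K(x)$. Take $x_n$ from Lemma 5(2) with $\ell'=\ell$, and a smooth probability density $\chi$ supported in $[0,\theta]$. By (A.1) and integration by parts,
$$\int\chi(v)(\hat f_n-f_h)(x_n+\ell v)\,dv=-\iint\xi_{n,x_n,1}(v+hu/\ell)\,\chi'(v)k(u)\,du\,dv+o(1)\to z/\theta.$$
Since $\theta$ is arbitrary, (d) follows.

(i) Under the weaker assumptions, Lemma 1, (A.1) and the Borel–Cantelli lemma give $\|\hat f_n-f\|\le C\ell/h+o(1)$ almost surely. This proves sufficiency. If $h/\ell\not\to\infty$, pass to a subsequence along which $h/\ell$ has a finite limit. Then (c) or (d) rules out convergence in probability. □

**Proof of Theorem 2.** (i) For $t\in J$, take $\Phi(s)=\{f(x)\sigma(t)/\sigma(x)-f(t)\}s^2/2$. Then
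$$V_x(t-x)-f(x)(t-x)=\{\sigma(x)/\sigma(t)\}\,\partial(\Gamma_t+\Phi)(0).$$
So (A.5) and (A.9) give
$$\mathbb E\,1_{\Omega_n}|e_n(t)-V_x(t-x)+f(x)(t-x)|\le C(r+n^{-1/3}|t-x|).$$
This also holds for $t\notin J$, where $e_n(t)=0$ and $|t-x|\ge\eta$. By Brownian scaling, the process $u\mapsto V_x(hu)/h$ has the law of $u\mapsto f(x)V(\lambda_nu)/\lambda_n$. Insert this in (A.1), and use $\int u\,dk(u)=-1$ and $U(\lambda)=-\lambda^{-1}\int V(\lambda u)\,dk(u)$.

(ii)(a) This is (A.1) together with Lemma 6.

(b) By (A.1) and (A.9), $(nh^3)^{1/2}(\hat f_n(x)-f_h(x))=-Q_n(W)+o_p(1)$, where
$$Q_n(W)=(nh)^{1/2}\int1_J(x+hu)V_{x+hu}(0)\,dk(u).$$
It suffices to prove the claim for $Q_n$. For $\chi\in C_c^\infty$, let $\Psi_n'(t)=h^{-1/2}\chi((t-x)/h)$. The shift $W\mapsto W+\Psi_n$ adds to $\Gamma_t$ a function $\Phi$ with
$$\Phi'(0)=\sigma(t)(nh)^{-1/2}\chi((t-x)/h),\qquad|\Phi''|\le C(nh^3)^{-1/2}.$$
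By (A.5),
$$Q_n(W+\Psi_n)=Q_n(W)+\sigma(x)\int\chi\,dk+o_p(1).$$

Since $k\notin H^1$, for any integer $m$ we can choose $\chi$ with $\sigma(x)\int\chi\,dk=3K$ and $\|\chi\|_2\le m^{-2}$. For any numbers $y_n$, the events $\{|Q_n(W+j\Psi_n)-y_n|\le K\}$, $1\le j\le m$, then have pairwise intersections of vanishing probability. By the Cameron–Martin formula, the laws of $W$ and $W+j\Psi_n$ are within $j\|\chi\|_2\le1/m$ in total variation. Hence $\limsup P(|Q_n(W)-y_n|\le K)\le2/m$, and $m$ is arbitrary.

(c) Put $\zeta_n(u)=n^{1/3}1_J(x+hu)V_{x+hu}(0)$. By (A.1) and (A.9), the statistic equals $-\int\zeta_n\,dk+o_p(1)$. Each $\zeta_n(u)$ converges in law to $A(x)Z$, with uniformly bounded fourth moments.

By Lemma 2(2), outside an event of probability $P(C\Lambda_t>\rho)$, the variable $V_t(0)$ equals a function of the increments of $W$ within distance $\rho n^{-1/3}$ of $t$. Since $n^{1/3}h\to\infty$, the $\zeta_n(u)$ at distinct points are asymptotically independent. Thus $\mathbb E\zeta_n(u)\zeta_n(u')\to0$ for $u\ne u'$. By dominated convergence, the atomless part of $dk$ contributes $o(1)$ in $L_2$. The atoms give the stated limit, because $\sum|\alpha_j|<\infty$ and $Z$ is symmetric.

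(d) Since $V$ is monotone and $\mathbb EV(s)=s$, the map $\lambda\mapsto U(\lambda)$ is continuous in $L_1$ and $\mathbb EU(\lambda)=1$. The convergence follows from (i).

For nondegeneracy, replace $\mathbb B(s)$ by $\mathbb B(s)-\min(s^2,N^2)$, which has an equivalent law. Almost surely, for large $N$, the resulting function lies strictly above its chord over $[-N,N]$ throughout $[-N/2,N/2]$. Its minorant is therefore linear there. By Lemma 2(2), its slope at $s$ is $O(N+|s|)$. So the corresponding value of $|U(\lambda)|$ is at most $C\int_{|u|\ge N/(2\lambda)}|u|\,|dk|(u)$, which tends to zero. If $U(\lambda)$ were almost surely $1$, all these values would be $1$, a contradiction.

(e) Let $d=n^{-1/3}(nh^3)^{1/12}=o(n^{-1/3})$. Suppose $\hat F_n$ jumps in $[x-d,x+d]$. Then its interval of constancy containing $x$ has an endpoint $\tau$ with $|\tau-x|\le d$. For $y=\hat F_n(x)$ we have $S_y(\tau-)=\inf S_y$.

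Apply (A.10) with $z=e_n(x)=O_p(n^{-1/3})$, and add the resulting inequalities at $s$ and $-s$. This gives
$$n^{2/3}\min_{|s|\le n^{-1/3}}\{\Gamma_x(s)+\Gamma_x(-s)\}\ge-o_p(1).$$
The left side is almost surely negative, with a law free of $n$. So the probability of such a jump tends to zero.

Without such a jump, $|k(u)|\le Cu^{-2}$ gives
$$|\hat f_n(x)|\le Ch\int_d^\infty v^{-3}\hat F_n([x-v,x+v])\,dv.$$
By (A.9), $\mathbb E\,1_{\Omega_n}\hat F_n([x-v,x+v])\le C(v+n^{-1/3})$. Hence the right side is $O_p(hn^{-1/3}/d^2)=O_p((nh^3)^{1/6})=o_p(1)$. □

**Proof of Theorem 3.** Write $h=h_*$ and $\sigma_*^2=1/(4g_*)$. The choice of $h_*$ gives
$$2\sigma_*^2\log(1/h)\sim nL^2h^{2\beta+3}.\tag{A.14}$$
We use the standard interpolation inequality: on an interval of fixed length, the $L_2$ norm of $\xi$ and $[\xi']_\beta$ together bound $\xi$ and its first $p+1$ derivatives.

(ii) Define $\kappa_R$ like $\kappa$, with $[-R,R]$ in place of $\mathbb R$. By interpolation, the Arzelà–Ascoli theorem and Fatou's lemma, $\kappa_R\downarrow\kappa$. Fix $R$ with $\kappa_R<(1+\varepsilon)\kappa$. On $[-R,R]$,
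$$|\xi'(0)|\le\kappa_R\max(\|\xi\|_2,[\xi']_\beta).$$
Apply the Hahn–Banach theorem on the direct sum of the two seminormed spaces. It gives $\phi\in L_2[-R,R]$ and $B\ge0$ such that
$$\Big|\xi'(0)-\int\phi\xi\Big|\le B[\xi']_\beta\ \text{ for all }\xi,\qquad\|\phi\|_2+B\le\kappa_R.$$
Taking $\xi=1$ and $\xi(u)=u$ shows that $\int\phi=0$ and $\int u\phi(u)\,du=1$. So $k(u)=-\int_{-R}^u\phi$ is a kernel in $H^1$ supported in $[-R,R]$. Taking $\xi(u)=F(x+hu)/h$ gives $\|f_h-f\|\le BLh^\beta$.

By interpolation and $f\ge\gamma$, the class $\mathcal F$ satisfies (C3) with uniform constants once $\eta$ is halved. Also $\|\sigma\|\le\sigma_*$. The constants in Lemmas 1, 3 and 6 depend on $F$ only through those in (C3), and Lemma 4 involves only $W$. So the upper bound in Theorem 1(ii)(a) is uniform over $\mathcal F$. By (A.14), with probability tending to one uniformly,
$$\|\hat f_n-f\|\le(\|\phi\|_2+B+o(1))Lh^\beta\le(1+\varepsilon)\psi_n.$$

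(i) Choose a compactly supported $\xi$ with $\|\xi\|_2<1$, $[\xi']_\beta<1$ and $\xi'(0)>(1-\varepsilon)\kappa$. To obtain it, shrink a near-maximizer slightly and multiply it by a smooth cutoff $\chi(\cdot/R)$. Its derivatives up to order $p+1$ are bounded, so the cutoff increases the seminorm by only $o(1)$ as $R\to\infty$.

Let $g(x_0)=g_*$ with $x_0\in[a,b]$. Take a distribution function with $F_0(t)=\frac12+\gamma'(t-x_0)$ on $J_0$, where $\gamma<\gamma'<1/(2|J_0|)$. Choose $N\asymp1/(h\log^2n)$ points $x_j\in[a,b]$, within $1/\log n$ of $x_0$ and spaced $h\log n$ apart. For $\theta\in\{-1,1\}^N$ put
$$F_\theta=F_0+Lh^{\beta+1}\sum_j\theta_j\,\xi\big((\cdot-x_j)/h\big).$$
The gaps between the bumps are much wider than the bumps, so $F_\theta\in\mathcal F$ for large $n$. An estimator with error at most $(1-\varepsilon)\psi_n$ determines every $\theta_j$, through the sign of $\tilde f(x_j)-\gamma'$.

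Give $\theta$ the uniform prior and condition on $\mathbf T=(T_1,\dots,T_n)$. The $N$ testing problems are then independent. Let $\mathcal L_j^\pm$ be the likelihood ratio of the $j$-th bump, with sign $\pm$, against $F_0$. The conditional probability of recovering all the signs is at most
$$\prod_j(1-\pi_j),\qquad\pi_j=\tfrac12\mathbb E_{F_0}\big[\min(\mathcal L_j^+,\mathcal L_j^-)\,\big|\,\mathbf T\big].$$

By Taylor expansion and (A.14), under $F_0$ and uniformly in $j$, the variable $\log\mathcal L_j^\pm$ has variance $O(\log n)$ and mean
$$-(1+o(1))\frac{nL^2h^{2\beta+3}\|\xi\|_2^2}{2\sigma_*^2}=-(1+o(1))\|\xi\|_2^2\log(1/h).$$
Fix $q$ with $\|\xi\|_2^2<q<1$. By Chebyshev's inequality, $P_{F_0}(\min(\mathcal L_j^+,\mathcal L_j^-)\ge h^q)\to1$ uniformly in $j$. The average over $j$ of the corresponding conditional probabilities therefore tends to one in probability. Hence $\sum_j\pi_j\ge(\frac12-o_p(1))Nh^q\to\infty$. The probability of recovering $\theta$ thus tends to zero, uniformly over estimators. □

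## References

[1] Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* **27** 832–837.

[2] Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

[3] Stute, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.* **10** 414–422.

[4] Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

[5] Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Birkhäuser, Basel.

[6] Yan, T., Qu, L., Li, Z. and Yuan, A. (2018). Conditional kernel density estimation for some incomplete data models. *Electron. J. Statist.* **12** 1299–1329.

[7] Braun, J., Duchesne, T. and Stafford, J. E. (2005). Local likelihood density estimation for interval censored data. *Canad. J. Statist.* **33** 39–60.

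[8] Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. Roy. Statist. Soc. Ser. B* **38** 290–295.

[9] Groeneboom, P., Jongbloed, G. and Witte, B. I. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. *Ann. Statist.* **38** 352–387.

[10] van Es, B. and Graafland, C. E. (2017). Nonparametric kernel density estimation for univariate current status data. arXiv:1707.00544.

[11] Efromovich, S. (2021). Sharp minimax distribution estimation for current status censoring with or without missing. *Ann. Statist.* **49** 568–589.

[12] Durot, C. and Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Statist.* **8** 2479–2513.

[13] van der Vaart, A. W. and van der Laan, M. J. (2003). Smooth estimation of a monotone density. *Statistics* **37** 189–203.

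[14] Anevski, D. and Hössjer, O. (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* **34** 1874–1930.

[15] Durot, C., Kulikov, V. N. and Lopuhaä, H. P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* **40** 1578–1608.

[16] Dümbgen, L., Wellner, J. A. and Wolff, M. (2016). A law of the iterated logarithm for Grenander's estimator. *Stochastic Process. Appl.* **126** 3854–3864.

[17] Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79–109.

[18] Durot, C. (2002). Sharp asymptotics for isotonic regression. *Probab. Theory Related Fields* **122** 222–240.

[19] Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.

[20] Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.

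[21] Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* **5** 1099–1118.

[22] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

[23] Révész, P. (1979). A generalization of Strassen's functional law of iterated logarithm. *Z. Wahrsch. Verw. Gebiete* **50** 257–264.

[24] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

[25] Bogachev, V. I. (1998). *Gaussian Measures.* American Mathematical Society, Providence.
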